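# Grammar Size and Length Constraints in Computational Syntax

Claude

*Autonomous unpublished manuscript*

#### Abstract

The requirement that sentence length be divisible by $n$ is easy to express and easy to learn, yet it is unattested. One proposed explanation is that it multiplies the size of a grammar by $n^2$. This paper asks whether the *smallest* grammar pays that price. I show that context-free grammars do, in the worst case. Multiple context-free grammars of dimension $k$ can save a factor of $(\log n)^{3k/2-O(1)}$ on every context-free language, and well-nested ones a factor of $(\log n)^{k-O(1)}$. Both exponents are optimal up to an absolute additive constant, with no restriction on the length of rules.

## 1 Introduction

A pattern may be missing from the world's languages because the grammar formalism cannot express it, because learners cannot acquire it, or because the grammars that express it are too costly. Hao (2019) weighs these explanations for three unnatural patterns. All three are distributionally learnable, and two of them can be excluded by appeal to well-nestedness. The remaining one is $\mathrm{MOD}_n$, the set of strings whose length is divisible by $n$. For this pattern Hao turns to cost, reporting a reviewer's observation that intersection with $\mathrm{MOD}_n$ enlarges a context-free grammar (CFG) by a factor of $n^2$.

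That figure is the cost of one method, the product construction of Bar-Hillel et al. (1961), which here replaces each rule $A\to BC$ by the rules $A_{i+j}\to B_iC_j$ for $i,j\in\mathbb Z_n$. An explanation based on size needs a lower bound, and the construction does not supply one. Indeed, $\mathrm{MOD}_n$ itself has a CFG of size $O(\log n)$. Moreover, the formalism under discussion is that of multiple context-free grammars (MCFGs), which may have better ways to count.

This paper determines the worst-case size of the smallest grammar for $L\cap\mathrm{MOD}_n$, where $L$ is a fixed context-free language. The table gives the results up to constant factors, with $D_2$ denoting the Dyck language on two pairs of brackets.

| Formalism | Sufficient for every $L$ | Necessary for $L=D_2$ |
|---|---|---|
| CFGs | $n^2$ | $n^2$ |
| Well-nested $k$-MCFGs | $n^2/\log^{k-6}n$ | $n^2/\log^{k+1}n$ |
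| All $k$-MCFGs | $n^2/\log^{3k/2-10}n$ | $n^2/\log^{3k/2-1}n$ |

To my knowledge, neither a superlinear lower bound nor a subquadratic upper bound was previously available. The lower bounds of Goldstine et al. (1982) and Domaratzki et al. (2002) for converting automata to CFGs count nonterminals, of which $O(n)$ suffice here. Ellul et al. (2005) and Filmus (2011) bound the size of CFGs by exchanging subderivations, and Jerrum and Snir (1982) bound the number of products in a monotone circuit by limiting what each can contribute. I use both ideas. In a similar spirit to the upper bounds, Chistikov and Rino (2026) show that the usual product of finite automata can have more transitions than necessary.

Section 2 fixes notation. Section 3 constructs the small grammars, and Section 4 proves the lower bounds. Section 5 returns to the question of overgeneration.

## 2 Preliminaries

Logarithms have base 2. The dimension $k\ge1$ and the language $L$ are fixed, $n$ is sufficiently large, and implicit constants may depend on $k$ and $L$. The two kinds of brackets in $D_2$ are called *colors*.

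### 2.1 Multiple Context-Free Grammars

I follow Hao's presentation of the MCFGs of Seki et al. (1991). A nonterminal of *dimension* $r$ generates $r$-tuples of strings, by rules of the form
$$A(\alpha_1,\dots,\alpha_r)\leftarrow B_1(\mathbf x_1)\cdots B_p(\mathbf x_p).$$
The $\alpha_i$ consist of terminals and variables. Each variable occurs exactly once in $\alpha_1\cdots\alpha_r$, and those of each $\mathbf x_i$ keep their order. The *rank* $p$ is unrestricted. A $k$-MCFG has nonterminals of dimension at most $k$, so a 1-MCFG is a CFG. A grammar is *well-nested* if, whenever a variable of $\mathbf x_j$ lies between two consecutive variables of $\mathbf x_i$ in a rule, all of $\mathbf x_j$ does.

### 2.2 Grammar Size

**Definition 1.** The *size* $|G|$ is the number of occurrences of nonterminals, variables, and terminals in the rules of $G$. The least size of a $k$-MCFG for $L$ is $\operatorname{size}_k(L)$, and the least size of a well-nested one is $\operatorname{size}^{\rm wn}_k(L)$.

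The following normal form is known. Its proof is recalled for the sake of the size bound.

**Lemma 2** (Gómez-Rodríguez et al., 2010). *Every well-nested $k$-MCFG $G$ is equivalent to a $k$-MCFG of size $O(|G|)$ and rank at most 2 in which the dimensions on the right-hand side of any rule sum to at most $k+2$.*

*Proof.* Read the tuple on the left of a rule as a string $\alpha$ of variables, terminals, and commas. If $\alpha$ splits into two nonempty parts without dividing any $\mathbf x_i$, generate the parts separately and concatenate them. Otherwise $|\alpha|\le1$, or $\alpha=x_1\beta_1x_2\cdots\beta_{r-1}x_r$, where $(x_1,\dots,x_r)$ is one of the $\mathbf x_i$ and each of the others lies within one $\beta_j$.

If some $\beta_j$ is neither empty nor a single comma, replace it by a comma, preferring a $\beta_j$ that contains a comma. Then $\alpha$ is obtained by wrapping the result around $\beta_j$. The two dimensions sum to that of $\alpha$ plus 2, and the preference keeps both at most $k$. Recursion ends in rules of rank at most 1 and size $O(1)$. Each pair $x_j,x_{j+1}$ causes at most one wrapping, so there are $O(|\alpha|+1)$ new rules. ∎

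## 3 Upper Bounds

The product construction spends a rule on every entry in the addition table of $\mathbb Z_n$. An MCFG can withhold a few small subtrees while it joins two large constituents, and thereby steer their lengths into a sparse part of the table.

**Theorem 3.** *For every context-free language $L$,*
$$\operatorname{size}^{\rm wn}_k(L\cap\mathrm{MOD}_n)=O\!\left(\frac{n^2}{\log^{k-6}n}\right),\qquad
\operatorname{size}_k(L\cap\mathrm{MOD}_n)=O\!\left(\frac{n^2}{\log^{3k/2-10}n}\right).$$

For $k\le6$ the product construction suffices, so assume $k\ge7$.

### 3.1 Fragments

Fix a CFG for $L\setminus\{\varepsilon\}$ in Chomsky normal form. The empty string needs at most one further rule. View a parse tree as a full binary tree with terminals at its leaves, nonterminals on its edges, and an extra edge above the root.

A *fragment* is a nonempty set $F$ of nodes. Its *weight* $\operatorname{wt}(F)$ is its number of leaves. Its *boundary edges* are those with exactly one end in $F$, and their number is its *degree*. The left-to-right tour of the tree enters $F$ exactly $\deg F$ times. The terminals met during these visits form a tuple of $\deg F$ strings, the *yield* of $F$. A *subtree* always includes all descendants of its root.

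**Definition 4.** Let $T\subseteq\mathbb Z_n^2$. A fragment is *buildable* if its degree is at most $k$ and it is either a single node or the disjoint union of buildable fragments $F_1,F_2$ with $(\operatorname{wt}F_1,\operatorname{wt}F_2)\in T$ modulo $n$.

**Lemma 5.** *If every parse tree is buildable, then $L\cap\mathrm{MOD}_n$ has a $k$-MCFG of size $O(|T|+1)$. If connected fragments suffice, the grammar can be taken well-nested.*

*Proof.* The *outline* of a fragment is the ordered, edge-labelled tree obtained by contracting all edges other than its boundary edges. Fragments of degree at most $k$ have $O(1)$ outlines. The nonterminals are the pairs $(o,i)$ of an outline and a residue. The start symbol has the outline of a whole parse tree and residue 0. Single nodes give rules of rank 0.

Whenever $F$ is the disjoint union of $F_1$ and $F_2$, all of degree at most $k$, the tour specifies how the yields of $F_1$ and $F_2$ interleave to form that of $F$. There are $O(1)$ combinations of outlines $o,o_1,o_2$ and an interleaving. For each combination and each $(i,j)\in T$, include the rule deriving $(o,i+j)$ from $(o_1,i)$ and $(o_2,j)$.

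The yield of every buildable fragment is then generated. Conversely, by induction, everything generated by $(o,i)$ is the yield of a fragment with outline $o$ and weight congruent to $i$. For the inductive step, take the parse tree that gave rise to the rule, and replace each connected component of $F_1$ and $F_2$ by the corresponding component of the fragments supplied by induction. The boundary labels agree, so the result is a parse tree, and the union keeps its outline and interleaving.

For the last assertion, use only connected $F,F_1,F_2$. One part then hangs from the other by a single edge, so its variables are consecutive in the rule. ∎

### 3.2 A Sparse Addition Table

Let $s=\lceil n^{1/6}\rceil$, and call a fragment *light* if its weight is less than $2s^3$. Let $U$ be the set of residues $i\in\{0,\dots,n-1\}$ such that $i<2s^3$ or $(i\bmod s^2)<s$. Then $|U|=O(n^{5/6})$, and any $2s^2$ consecutive integers include $s$ consecutive integers with residues in $U$.

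Fix a constant $e\ge3$, and let $d=\lfloor(\log s)/(2e)\rfloor$. Choose a point $z\in\mathbb Z_n^2$, integers $\omega_l\in[4^l,2\cdot4^l)$ for $0\le l<ed$, and directions $\delta_1,\dots,\delta_e\in\{(-1,0),(0,-1),(-1,1)\}$. These choices define a *box*
$$\Big\{z+\sum_{i=1}^e\omega_{l_i}\delta_i\ \Big|\ (i-1)d\le l_i<id\text{ for each }i\Big\}\subseteq\mathbb Z_n^2.$$

**Lemma 6.** *Some set $T$ of $O(n^2/\log^{e-2}n)$ pairs contains $U\times\mathbb Z_n$ and $\mathbb Z_n\times U$ and meets every box.*

*Proof.* Each $\omega_l$ exceeds the sum of its predecessors, and their total is less than $n$. The first coordinate of a point of a box therefore determines the $l_i$ with $\delta_i\ne(0,-1)$, and the second then determines the rest. So every box has $d^e$ points.

There are at most $n^23^es^{ed}=2^{O(\log^2n)}$ boxes. A sample of $Cn^2\log^2n/d^e$ independent uniform points misses a given box with probability at most $\exp(-C\log^2n)$. For a large constant $C$, some sample meets them all. Add the $O(n^{11/6})$ required pairs. ∎

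In particular, a light buildable fragment may be joined to any disjoint buildable fragment, provided that the union has degree at most $k$.

### 3.3 Building Parse Trees

The proof repeatedly cuts a tree into pieces with few boundary edges, a device going back to Lewis et al. (1965).

*Proof of Theorem 3.* In the well-nested case take $e=k-4$, and allow only connected fragments throughout. In the general case take $e=3r$, where $r=\lfloor k/2\rfloor-2$, so that $e-2\ge3k/2-10$. Let $T$ be given by Lemma 6. By Lemma 5, it suffices to show that every connected fragment $P$ of degree at most 4 is buildable. We use induction on the number of nodes, and assume there are at least two.

Some internal edge of $P$ has at most two boundary edges of $P$ on each side. Otherwise, orient every internal edge toward the side with at least three, and take a sink. Each of the at most three edges at the sink accounts for at most one boundary edge, which contradicts the orientation of any internal edge there. Cutting a suitable edge thus gives an upper part $P_1$ and a lower part $P_2$, each of degree at most 3. If either is light we are done, so assume that neither is.

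Write $P_i^v$ for the part of $P_i$ at or below $v$. Descend from the root of $P_i$ to a leaf, always choosing the child with the heavier part. Each step retains at least half the weight. Let $u_i$ be the first node for which $P_i^{u_i}$ is light. It is not the root of $P_i$, and $\operatorname{wt}(P_i^{u_i})\ge s^3$. Call a step from $u_i$ onward *large* if it loses weight at least $s$. In the well-nested case consider only $i=2$, and otherwise consider both values.

*Case 1: one of these descents has fewer than $e+2$ large steps.* Some run of consecutive small steps loses at least $2s^2$, since otherwise $\operatorname{wt}(P_i^{u_i})=O(s^2)$. Along this run $\operatorname{wt}(P_i\setminus P_i^v)$ grows in steps smaller than $s$, so for some $v$ its residue lies in $U$. The fragments $P_i\setminus P_i^v$, $P_{3-i}$, and $P_i^v$ are buildable by induction. Join the first two, obtaining a fragment of degree at most $7$, and then add the third, which is light. If $i=2$, all these fragments are connected.

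*Case 2: each has at least $e+2$ large steps.* Since $P_i$ has at most two downward boundary edges, at least $e$ of the parts left behind by large steps are subtrees. They are disjoint, lie within $P_i^{u_i}$, and have weight at least $s$.

I claim that removing at most $k-4$ disjoint subtrees contained in $P_i^{u_i}$ from $P_i$ leaves a buildable fragment $Q$. Start with $P_i\setminus P_i^{u_i}$, which is buildable by induction. Add an adjacent subtree contained in $Q$ whenever there is one, and otherwise add a single adjacent node of $Q$. Each addition is light and buildable. Adding a subtree lowers the degree, and adding a node raises it by one. Just before a node is added, every downward boundary edge is, or lies above, its own boundary edge of $Q$. The degree therefore never exceeds $\max(4,\deg Q+1)\le k$, proving the claim.

Now select $e$ of the subtrees of weight at least $s$, call them $V_1,\dots,V_e$, and assign them directions.

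- In the well-nested case, take all of them from $P_2$, with direction $(0,-1)$.
- In the general case, take $r$ from $P_2$ with direction $(0,-1)$, $r$ from $P_1$ with direction $(-1,0)$, and $r$ more from $P_1$ with direction $(-1,1)$.

Descending through heavier children shows that $V_i$ contains a subtree of some weight $\omega_l\in[4^l,2\cdot4^l)$, for each $l$ with $(i-1)d\le l<id$. These data and $z=(\operatorname{wt}P_1,\operatorname{wt}P_2)$ define a box. A point of $T$ in this box selects one subtree of each $V_i$.

Remove the selected subtrees from $P_1$ and $P_2$. Both remainders are buildable by the claim. In the general case, add the selected subtrees of direction $(-1,1)$ to the remainder of $P_2$, one at a time, keeping its degree at most $3+2r$. The pair of weights now lies in $T$, so the two fragments may be joined. Their union has degree at most $4+e=k$ in the well-nested case, and at most $4+2r\le k$ in the general case. Finally, put back the missing subtrees, each of which is light. ∎

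## 4 Lower Bounds

**Theorem 7.** *Let $L_n=D_2\cap\mathrm{MOD}_n$. Then*

- (a) $\operatorname{size}_1(L_n)=\Omega(n^2)$;
- (b) $\operatorname{size}^{\rm wn}_k(L_n)=\Omega(n^2/\log^{k+1}n)$;
- (c) $\operatorname{size}_k(L_n)=\Omega(n^2/\log^{3k/2-1}n)$.

The proof tests a grammar on a random sentence. Random colors force the derivation to respect the bracketing approximately. The bracketing is nearly symmetric, so constituents have few possible lengths. These lengths have random residues, so any one rule is unlikely to add them correctly.

For odd $n$ we have $L_n=L_{2n}$, so assume that $n$ is even. Let $G$ be a $k$-MCFG for $L_n$ without useless nonterminals. We may assume that $|G|\le n^2$. All tuples generated by a nonterminal $A$ share a context, so their lengths have a common *residue* $\rho(A)\in\{0,\dots,n-1\}$.

### 4.1 Random Sentences

There are three parameters. The first is an integer $t$ with $2000k\le t\le\log n$, to be chosen later. The second is $K$, the least power of 2 that is at least $n^4$.

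The third is a power of 2, denoted $M$, that depends only on $k$. There are at most $(2\log M+3)^k$ sums of at most $k$ terms from $\{\pm1,\pm2,\pm4,\dots,\pm M\}$. We may therefore choose $M$ so that the interval $(8k,M/4)$ contains a closed interval $I$ of length $9k$ whose distance from every such sum exceeds $k$.

Take the complete binary tree with $MK$ leaves, and call these leaves *tips*. Subdivide every edge into $t$ edges, and attach one more edge, a *twig*, below each tip. The vertices of depth at most $t\log M$ form the *crown*. The $M$ subtrees rooted at depth $t\log M$ are the *blocks*. The *level* of an edge is the depth of its lower end.

Given $m\in\{1,\dots,K\}^M$, keep the $i$th twig of block $b$ if $\lfloor im_b/K\rfloor>\lfloor(i-1)m_b/K\rfloor$, and delete it otherwise. Given also an assignment $a$ of colors to levels, tour the tree from left to right. Write an opening bracket when descending an edge and a closing bracket when ascending it, in the color of its level. This produces a string $w=w(m,a)\in D_2$, whose length is $2\sum_bm_b$ plus an even number independent of $m$.

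Choose $a$ uniformly. Independently, choose $m$ uniformly among the vectors for which $n$ divides $|w|$. Then $w\in L_n$.

A set $X$ of positions of $w$ *holds* a block if it contains all the block's brackets, and *misses* it if it contains none. Let $j_b(X)$ count the tips of block $b$ whose incoming edge has its closing bracket in $X$. Let $\sigma(X)$ count the positions of $X$ that do not belong to twigs. Any $j$ consecutive tips of block $b$ carry $jm_b/K+O(1)$ twigs. Also, the paths from the root to any $j$ consecutive tips contain $O(t(j+\log n))$ edges. So if $X$ is a union of $O(1)$ intervals, then
$$|X|=\sigma(X)+\frac2K\sum_bj_b(X)\,m_b+O(1),\tag{8}$$
$$|X|=O\Big(t\sum_bj_b(X)+t\log n\Big).\tag{9}$$

A *form* is a function $\ell(m)=\sigma+\frac2K\sum_bj_bm_b$ with fixed $\sigma$ and fixed coefficients $0\le j_b\le K$.

**Lemma 10.** *Let $\ell_1,\dots,\ell_r$ be forms, with $r\le3$, and let $b_1,\dots,b_{r+1}$ be distinct blocks. Suppose that $\ell_i$ has coefficient at least $J_i$ at $b_i$, where $1\le J_i\le n$, and coefficient 0 at $b_l$ for all $l>i$. Fix residues $\rho_1,\dots,\rho_r$ and a number $1\le E\le n$. The probability that every $\ell_i(m)$ is within $E$ of an integer congruent to $\rho_i$ is*
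$$O\big(E^r/(J_1\cdots J_r)\big).$$
*This remains true after conditioning on the coordinates of $m$ outside $b_1,\dots,b_{r+1}$.*

*Proof.* Fix those other coordinates. Choose $m_{b_1},\dots,m_{b_{r+1}}$ uniformly and in that order, ignoring divisibility for the moment. The value of $\ell_i$ is settled at step $i$. If its coefficient at $b_i$ is $j$, it then has $K$ possible values, spaced $2j/K$ apart. They meet $O(1+j/n)$ of the permitted windows of width $2E$, and each window contains $O(EK/j)$ of them. So step $i$ succeeds with probability $O(E/J_i)$.

Whatever has happened before, the last step makes $n$ divide $|w|$ with probability between $1/n$ and $3/n$. Conditioning on divisibility therefore costs a factor of at most 3. ∎

### 4.2 Types of Constituents

From now on, *vertices* belong to the tree above, and *nodes* belong to derivations of $w$ in $G$. A node covers a set $X$ of positions, and is also denoted by $X$. Each of its at most $k$ components has a left and a right *endpoint*. An endpoint is a gap between positions, and so is located at a vertex on the tour. An edge is *cut* if exactly one of its brackets lies in $X$. The *defect* of $X$ is the number of cut edges.

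A *span* is a pair consisting of a left endpoint and a right endpoint. It counts the positions between them, with a negative sign if the right endpoint comes first. Its *route* is the path between the two vertices, and its *apex* is the highest vertex of the route. A *crown span* has its apex in the crown.

**Lemma 11.** *The endpoints of a node can be partitioned into spans whose routes are edge-disjoint and together consist of the cut edges. If the node holds a block, one of these is a crown span.*

*Proof.* The endpoints below an edge are those between its brackets, and left and right endpoints alternate. Their numbers therefore differ by 1 if the edge is cut, and are equal otherwise. Work upward through the tree, at each vertex pairing as many of the remaining left and right endpoints at or below it as possible. Each cut edge is then used once, and no other edge is used.

The indicator function of $X$ is the signed sum of those of its spans. If $X$ holds a block, some span thus includes the block's first bracket. The tour stays at or below the apex throughout that span, so the apex is in the crown. ∎

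Fix such a partition for every node. The *description* of a span records

- its apex, if it is a crown span, and otherwise only the block and depth of its apex; and
- for each endpoint, its distance from the apex, the left and right turns leading to it, and which edge, if any, the tour takes next.

The *type* of a node is the list of descriptions of its spans. Apart from twigs, subtrees at the same depth are identical. Hence the type determines $\sigma(X)$, every $j_b(X)$, the defect, and the levels of the cut edges.

There are $O(t(d+1)2^{d/t}\log n)$ descriptions with a route of length $d$, and the factor $\log n$ is absent for crown spans. The number of types of defect $c$ is consequently at most
$$(t+c)^{O(1)}\,2^{c/t}\log^kn.\tag{12}$$
For nodes that hold a block, the exponent $k$ may be replaced by $k-1$.

**Lemma 13.** *Fix a nonterminal $A$ and a type $\tau$ of defect $c$. Consider the colorings $a$ such that, for some $m$, some derivation of $w(m,a)$ has a node with label $A$ and type $\tau$. Their total probability is at most $(c+2)^{O(1)}2^{-c/(2k)}$.*

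*Proof.* The endpoints divide the string into segments $w_0w_1\cdots w_{2r}$, of which the odd-numbered ones are generated by $A$. For $i<j$, the bracket pairs that open in $w_i$ and close in $w_j$ form a *bundle*. They are nested and occupy consecutive levels. The cut edges make up the bundles with $j-i$ odd.

The *signature* of the node records which bundles are nonempty and, for those with $j-i$ odd, their intervals of levels. The ends of these intervals are among the at most $c$ levels specified by $\tau$. So there are $(c+2)^{O(1)}$ signatures.

Suppose that nodes with label $A$, type $\tau$, and the same signature occur in derivations of $w(m,a)$ and $w(m',a')$. Taking the even segments from the first string and the odd segments from the second gives a string generated by $G$, which must belong to $D_2$.

Disregard the pairs internal to a segment. Segment $i$ then consists of the closing brackets of the bundles $(i-1,i),\dots,(0,i)$, followed by the opening brackets of $(i,2r),\dots,(i,i+1)$. In the hybrid string the two halves of each bundle have equal length, either because they come from the same string or because the signatures agree. Pair the halves in nested fashion. The result is noncrossing, since it differs from the matching in $w(m,a)$ only in the sizes of nonempty bundles. It is therefore the bracket matching of the hybrid string. It follows that $a$ and $a'$ agree at the level of every cut edge.

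Every cut edge has an endpoint below it, so at most $2k$ edges are cut at any level. Each signature thus fixes the colors of at least $c/(2k)$ levels. ∎

### 4.3 Context-Free Grammars

Let $h(X)$ be the number of blocks held by a node $X$. A block that is neither held nor missed has an endpoint in its interior, so there are at most $2k$ such blocks.

Rules of large rank need separate treatment. Call a node *crowded* if at least four of its children hold blocks, or if it holds more than $6k$ blocks that none of its children holds. Call $w$ *typical* if, in all its derivations, every node has defect at most $6k\log n$ and no node is crowded.

By (12), there are at most $n^{0.003+o(1)}$ types of defect at most $6k\log n$. By (8), a derivation using only these types has nodes of at most $n^{0.01}$ different lengths. All its rules are therefore *plain*, meaning that the nonterminals on the right-hand side have at most $n^{0.01}$ different residues.

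**Lemma 14.** *The string $w$ is typical with probability $1-o(1)$.*

*Proof.* By (12) and Lemma 13, the probability of an excessive defect is at most
$$n^2\sum_{c>6k\log n}(t+c)^{O(1)}2^{c/t-c/(2k)}\log^kn=o(1).$$

Suppose that no defect is excessive but some node is crowded. Then it has children $Y_1,Y_2,Y_3$, and there are blocks $b_1,\dots,b_4$, such that $j_{b_i}(Y_i)\ge n$ and $Y_i$ misses $b_l$ for $l>i$. This is immediate if four children hold blocks. Otherwise, consider the more than $6k$ blocks held by the node but by no child. The rule has at most $n^2$ symbols and $K\ge n^4$, so for each such block $b$ some child has $j_b\ge n$. Each child meets at most $2k$ of these blocks, so we can choose $b_1,Y_1,b_2,Y_2,b_3,Y_3,b_4$ in turn.

There are at most $n^2$ plain rules, $n^{0.03}$ triples of residues for each, and $n^{0.03}$ triples of types. By (8) and Lemma 10, each combination occurs in this way with probability $O(n^{-3})$. The total is $o(1)$. ∎

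A *drop* is a node $X$ together with a child $Y$ such that $X$ misses a block, $Y$ holds a block, and $|X|-|Y|\ge n^2$.

**Lemma 15.** *Every derivation of a typical string has a downward path $X_0,\dots,X_p$ with $h(X_0)\ge M/4$ and $h(X_p)\le6k$, on which every node holds a block and misses a block. The steps that are not drops lose fewer than $K$ positions in total. At least one step is a drop.*

*Proof.* An uncrowded node with $h>6k$ has a child holding at least $(h-6k)/3$ blocks. Follow such children from the root until $h\le6k$. Let $X_0$ be the first node reached with $h<M-2k$. It misses a block, and $h(X_0)\ge(M-8k)/3\ge M/4$.

The length changes at most $n^{0.01}$ times along the path, so the steps that are not drops lose at most $n^{2.01}<K$ positions. But $X_p$ meets at most $8k<M/4$ blocks. Hence $X_0\setminus X_p$ contains a whole block, which has more than $K$ positions. ∎

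**Lemma 16.** *The probability that some derivation of $w$ has a drop whose two defects sum to at least $c_0$ is at most*
$$t^{O(1)}\,2^{-c_0/(5k)}\,\frac{|G|\log^{2k-2}n}{n^2}.$$

*Proof.* There are at most $|G|$ choices for the pair of labels of $X$ and $Y$. Both nodes hold a block, so there are at most $(t+c)^{O(1)}2^{c/t}\log^{2k-2}n$ pairs of types with total defect $c$. Fix the labels and types. One of the defects is at least $c/2$, so Lemma 13 confines $a$ to a set of probability at most $(c+2)^{O(1)}2^{-c/(4k)}$.

By (9), we have $j_{b_1}(X\setminus Y)\ge n$ for some block $b_1$. Let $Y$ hold $b_2$, and let $X$ miss $b_3$. The types determine the forms in (8) for $X\setminus Y$ and $Y$, and the labels determine their residues. Lemma 10 thus confines $m$ to a set of probability $O(n^{-2})$.

Since $a$ and $m$ are independent, these bounds multiply. Sum over $c\ge c_0$, using $1/(4k)-1/(2000k)>1/(5k)$. ∎

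*Proof of Theorem 7(a).* Take $k=1$, $t=2000$, and $c_0=0$. A drop exists with probability $1-o(1)$ by Lemmas 14 and 15. By Lemma 16, this probability is $O(|G|/n^2)$. ∎

### 4.4 Higher Dimensions

For general $k$, the preceding argument gives the exponent $2k-2$. To improve it, we examine two children at once. From now on let $t=\lceil(\log\log n)^2\rceil$, so that $t^{O(1)}=(\log n)^{o(1)}$.

A route of length less than $t$ contains at most one vertex of the original binary tree. Its span therefore counts either no tips or all the tips below a single vertex. If it counts $j$ tips, it has $4tj+O(t)$ positions outside twigs. Hence every node of defect less than $t$ satisfies
$$|X|=\sum_bj_b(X)\,\gamma_b+O(t),\qquad\text{where }\gamma_b=4t+2m_b/K.\tag{17}$$

The *profile* of such a span is its signed vector of tip counts, with one entry per block. The profiles of the spans of $X$ sum to $j(X)=(j_b(X))_b$. A profile that is zero or counts at least $K/2$ tips is *exceptional*. There are $O(1)$ exceptional profiles, and every crown span with a route shorter than $t$ has one. Any other profile has a single nonzero entry $\pm2^e$, with $0\le e<\log K$.

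A *fork* is a node $X$ that misses a block, together with two children $Y,Z$ that each hold a block, where all three nodes have defect less than $t$.

**Lemma 18.** *With probability $1-o(1)$, the string $w$ is typical and each of its derivations has a fork.*

*Proof.* Apply Lemma 14, and Lemma 16 with $c_0=t$. With probability $1-o(1)$, the string is typical and both nodes of every drop have defect less than $t$. Assume this.

Put $\lambda(X)=\sum_bj_b(X)/K$, so that $h(X)\le\lambda(X)\le h(X)+2k$. For either node of a drop, $\lambda$ is a signed sum of at most $k$ powers of 2, each at most $M$. The powers less than 1 contribute at most $k$ in absolute value, so $\lambda\notin I$.

Along the path of Lemma 15, $\lambda$ decreases from above $I$ to below $I$. No node of the path has $\lambda\in I$. Otherwise, none of the steps from the last node above $I$ to the first node below it would be a drop, and together they would lower $\lambda$ by less than 1.

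A single step from $X$ to $Y$ therefore crosses $I$, and $h(X)-h(Y)>7k$. Since $X$ is not crowded, another child $Z$ holds a block. Both $(X,Y)$ and $(X,Z)$ are drops, so all three defects are less than $t$. ∎

*Proof of Theorem 7(b).* Let $G$ have the form given by Lemma 2. In a fork, $Y$ and $Z$ have at most $k+2$ spans between them, at least two of which are crown spans. There are thus $O(\log^kn)$ possibilities for $(j(Y),j(Z))$. There are at most $2|G|$ possibilities for their pair of residues.

Apply Lemma 10 to the forms in (17), using a block held by $Y$, a block held by $Z$, and a block missed by $X$. Each combination has probability $O(t^2/n^2)$. Lemma 18 now gives $|G|=\Omega(n^2/(t^2\log^kn))$. ∎

Without well-nestedness, we use the fact that a rule fixes the difference $|X|-|Y|-|Z|$ modulo $n$. The next lemma shows that an equation of this kind halves the number of free exponents.

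**Lemma 19.** *Let $y,g_1,\dots,g_q$ be real numbers with all $|g_i|\ge1$, and let $E,N\ge1$. The number of tuples $(e_1,\dots,e_q)\in\{0,\dots,N\}^q$ satisfying $|\sum_ig_i2^{e_i}-y|\le E$ is $O(E^qN^{\lfloor q/2\rfloor})$, with a constant depending only on $q$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $x$ be a term of greatest absolute value. If $|x|\le4E$, each exponent has $O(E)$ possible values. Suppose that $|x|>4E$.

If another term has absolute value at least $|x|/(4q)$, there are $O(N)$ choices for the two terms together. Subtract them from $y$ and apply the case $q-2$. Otherwise $|x-y|<|x|/2$, which leaves $O(1)$ choices for $x$. Subtract it from $y$ and apply the case $q-1$. ∎

*Proof of Theorem 7(c).* Consider a fork in a derivation of a typical string, and let $W=X\setminus(Y\cup Z)$. We first discard two events of probability $o(1)$.

The first is that $Y$ or $Z$ has residue less than $\sqrt n$. Each of these nodes holds a block and misses a block. Summing Lemma 10 over types and residues gives probability $O(n^{0.01+0.5-1})$.

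The second is that $|W|\ge\sqrt n$. By (9), some block then has $j_b(W)\ge n^{0.4}$. Apply Lemma 10 to $W,Y,Z$, using that block, a block held by $Y$, a block held by $Z$, and a block missed by $X$. The rule and the residues of $Y$ and $Z$ determine $|W|$ modulo $n$. Summing over plain rules, pairs of residues, and triples of types gives probability $O(n^{2+0.02+0.03-2.4})$.

In any remaining fork, $Y$ and $Z$ are the only children with residue at least $\sqrt n$. The rule therefore determines their residues, up to order. It also determines $|W|$ exactly, since $|W|<n$.

Fix the rule and the order. Fix blocks $b_1,b_2,b_3$, to be held by $Y$, held by $Z$, and missed by $X$, respectively. Condition on all other coordinates of $m$. By (17),
$$\sum_b\big(j_b(X)-j_b(Y)-j_b(Z)\big)\gamma_b=|W|+O(t).$$
The summands for $b_1,b_2,b_3$ vanish. We may therefore replace those three $\gamma_b$ by $4t$, after which all the $\gamma_b$ are fixed numbers.

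Expand the left-hand side as a sum over the spans of $X$, $Y$, and $Z$. Each node has a crown span, so at most $3k-3$ profiles are not exceptional. There are $O(1)$ ways to choose the exceptional profiles and the signs and blocks of the others. For each choice, Lemma 19 applies to the remaining exponents. Hence $(j(Y),j(Z))$ belongs to a set of at most $t^{O(1)}(\log n)^{(3k-3)/2}$ pairs, and this set does not depend on $m_{b_1},m_{b_2},m_{b_3}$.

By (17) and Lemma 10, each pair consistent with the choice of blocks yields the required residues with probability $O(t^2/n^2)$. Summing over rules, orders, and blocks, and using Lemma 18, we obtain
$$1-o(1)\le t^{O(1)}\,\frac{|G|\,(\log n)^{(3k-3)/2}}{n^2}.$$
Since $t^{O(1)}=o(\sqrt{\log n})$, the theorem follows. ∎

## 5 Conclusion

The languages $D_2\cap\mathrm{MOD}_n$ are context-free, so well-nestedness does not exclude them. They are also congruential, because Dyck strings of equal length modulo $n$ are interchangeable, and hence learnable in the model of Clark (2010). Theorem 7 shows that grammar size does count against them. Under any fixed bound on dimension, they require grammars of size $n^{2-o(1)}$. This supplies, in the worst case, the lower bound that the explanation reported by Hao (2019) needs, although it says nothing about small moduli.

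Theorem 3 shows that the factor $n^2$ is nevertheless not exact for MCFGs. Discontinuous constituents shorten the grammar even though the language is context-free, and ill-nested constituents shorten it further. For $k\ge23$, requiring well-nestedness enlarges the smallest $k$-MCFG for $D_2\cap\mathrm{MOD}_n$ by the unbounded factor $\Omega(\log^{k/2-11}n)$.

The exponents have a familiar source. Standard parsing of $k$-MCFGs of rank 2 takes time of degree $3k$ in the sentence length (Seki et al., 1991), and well-nestedness lowers the degree to $2k+2$ (Gómez-Rodríguez et al., 2010). Up to an additive constant, the exponents found here are half of these. A parser must search over the endpoints that a rule leaves free, while a grammar can spend two of them to withhold a subtree and save a factor of $\log n$. Parsing efficiency and grammar size, the two functionalist criteria that Hao invokes, thus favor opposite choices of grammar for these languages.

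Three questions remain open: the exact additive constants in the exponents, the cost of $\mathrm{MOD}_n$ when $k$ may grow with $n$, and its cost for the one-bracket language $D_1$, where no colors are available to constrain the derivation.

## References

Yehoshua Bar-Hillel, Micha Perles, and Eli Shamir. 1961. On Formal Properties of Simple Phrase Structure Grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 14:143–172.

Dmitry Chistikov and Neha Rino. 2026. Intersecting Dense Automata. arXiv:2605.20421.

Alexander Clark. 2010. Distributional Learning of Some Context-Free Languages with a Minimally Adequate Teacher. In *Grammatical Inference: Theoretical Results and Applications*, pages 24–37. Springer.

Michael Domaratzki, Giovanni Pighizzini, and Jeffrey Shallit. 2002. Simulating Finite Automata with Context-Free Grammars. *Information Processing Letters*, 84(6):339–344.

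Keith Ellul, Bryan Krawetz, Jeffrey Shallit, and Ming-wei Wang. 2005. Regular Expressions: New Results and Open Problems. *Journal of Automata, Languages and Combinatorics*, 10(4):407–437.

Yuval Filmus. 2011. Lower Bounds for Context-Free Grammars. *Information Processing Letters*, 111(18):895–898.

Jonathan Goldstine, John K. Price, and Detlef Wotschke. 1982. A Pushdown Automaton or a Context-Free Grammar: Which Is More Economical? *Theoretical Computer Science*, 18:33–40.

Carlos Gómez-Rodríguez, Marco Kuhlmann, and Giorgio Satta. 2010. Efficient Parsing of Well-Nested Linear Context-Free Rewriting Systems. In *Proceedings of NAACL-HLT 2010*, pages 276–284.

Yiding Hao. 2019. Learnability and Overgeneration in Computational Syntax. *Proceedings of the Society for Computation in Linguistics*, 2, Article 14.

Mark Jerrum and Marc Snir. 1982. Some Exact Complexity Results for Straight-Line Computations over Semirings. *Journal of the ACM*, 29(3):874–897.

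Philip M. Lewis, Richard E. Stearns, and Juris Hartmanis. 1965. Memory Bounds for Recognition of Context-Free and Context-Sensitive Languages. In *6th Annual Symposium on Switching Circuit Theory and Logical Design*, pages 191–202.

Hiroyuki Seki, Takashi Matsumura, Mamoru Fujii, and Tadao Kasami. 1991. On Multiple Context-Free Grammars. *Theoretical Computer Science*, 88(2):191–229.
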